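# Unequal Splits Inflate the Size of the Order Test by $n^{-1/8}$ in Logistic Models with Latent Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroups among $n$ medical centers can be detected by giving the center effects a latent Gaussian mixture distribution and testing its order. The test of Pan, Li, He, Li and Li (2017) splits a component in each of several fixed proportions and refers the largest likelihood ratio to a chi-square type limit. We determine how accurate this limit is. We work in the logistic model with finitely many covariate patterns, covariates that vary within centers, and some centers of sufficient size; five patients suffice for the homogeneity test. If one of the proportions differs from $1/2$ and the penalty weight is $O(n^{1/4})$, the test over-rejects by an explicit multiple of $n^{-1/8}$, at every null order. For the homogeneity test no Bartlett correction removes this error, and even without covariates no table of critical values removes it at all null parameters. For a bounded penalty weight we also find the tail probability at every diverging threshold $x=o(n)$. With the recommended proportions $\{0.1,0.3,0.5\}$, it is asymptotically one, three and five times its nominal value in the ranges $x\ll n^{1/5}$, $n^{1/5}\ll x\ll n^{1/3}$ and $n^{1/3}\ll x\ll n$.

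## 1. Introduction

An evaluation of transplant centers depends on whether the centers form one population or several. Pan et al. (2017) studied this question for 296 kidney transplant centers. They gave each center a random intercept in a logistic model for five-year survival, let the intercept follow a Gaussian mixture, and tested $C$ against $C+1$ components. A rejection is the basis for labeling some centers as unusual, so the accuracy of the $p$-value matters.

Their test descends from those of Chen and Li (2009), Chen, Li and Fu (2012) and Kasahara and Shimotsu (2015). It splits one component in proportions $\tau$ and $1-\tau$ and maximizes the likelihood ratio over a grid $\mathcal T$ of values of $\tau$. The limit law does not depend on the grid, so to first order the search over $\tau$ is free. These papers and later extensions (Kasahara and Shimotsu, 2019; Hao and Kasahara, 2026) prove limit laws and assess their accuracy by simulation. We know of no earlier rate of convergence or tail approximation for such statistics. In smooth regular models the error is of order $1/n$, and a Bartlett correction reduces it further (Bickel and Ghosh, 1990).

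We show that, under the assumptions of Section 2, the homogeneity statistic satisfies
$$\Pr(\widetilde T_1>x)=e^{-x/2}\{1+Kx^{5/8}n^{-1/8}\}+O(n^{-1/4}\log^{5/4}n).$$
The constant $K$ is explicit, and it is positive unless $\mathcal T=\{1/2\}$. Halving the leading error therefore takes 256 times as many centers. We obtain the same rate for every $C$, and we show that far in the tail the search over $\tau$ costs a full Bonferroni factor.

The cause is geometric. Near the null, the model with a fixed $\tau\ne1/2$ consists of two sheets with a common tangent space. The sheets match the same third and fourth cumulants but differ in the fifth. Maximization picks the sheet that the noise favors, so an error that would have had mean zero enters through its absolute value.

Several earlier ideas are relevant. We use the reparameterization of Kasahara and Shimotsu (2015), and our identifiability proof adapts the sign-change argument of Kalai, Moitra and Valiant (2010). Manole and Ho (2020) found a related contrast between balanced and unbalanced mixtures for estimation rates. Drton (2009) showed that chi-square limits can occur at singular points, and Evans (2020) studied distinct models with a common tangent space. Mitchell, Allman and Rhodes (2019) documented poor chi-square approximations near singularities. Our tail calculation is in the spirit of Woodroofe (1978), who treated smooth hypotheses.

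Section 2 describes the model and the test. Section 3 gives the size error, Section 4 gives the tail probabilities, and Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2. Model and Assumptions

### 2.1 The model

Center $i$ has $N_i$ patients, with covariates $\boldsymbol X_{ik}$ and outcomes $Y_{ik}\in\{0,1\}$. The centers are independent and identically distributed. The design $(N_i,\boldsymbol X_i)$ has law $\nu$ and is independent of the center effect $\gamma_i$. Given the design and the effect, the outcomes have probability function
$$f(\boldsymbol y\mid\boldsymbol x,\gamma;\beta)=\prod_{k=1}^N\frac{\exp\{y_k(\boldsymbol x_k^{\rm T}\beta+\gamma)\}}{1+\exp(\boldsymbol x_k^{\rm T}\beta+\gamma)}.$$
The effect follows the mixture $\sum_c\pi_c\,{\rm Normal}(\mu_c,v_c)$.

**Assumption 1.** The law $\nu$ has finite support. The within-center differences $\boldsymbol x_k-\boldsymbol x_l$ span the covariate space, a void condition if there are no covariates. Some support point has at least $N^*$ patients, where $N^*=5$ for $C=1$ and $N^*=12C-2$ for $C\ge2$.

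**Assumption 2.** The true mixture has $C$ components, with positive weights, positive variances and distinct means.

The data from one center then take values in a finite set. Let $m(\beta,\mu,v)$ be their probability vector when $\gamma\sim{\rm Normal}(\mu,v)$, and put $p_\theta=\sum_c\pi_cm(\beta,\mu_c,v_c)$. We write $\eta$ for the free parameters of the $C$-component model, $\eta_0$ for their true value, $p_0$ for the true vector and $\widehat p$ for the empirical one. The log likelihood is $l_n(\theta)=n\sum\widehat p\log p_\theta$.

### 2.2 The test statistic

Fix non-overlapping intervals $D_1,\dots,D_C$ with the $c$th true mean interior to $D_c$, taking $D_1=\mathbb R$ if $C=1$. Let $\mathcal N(c,\tau)$ be the set of $(C+1)$-component parameters with two means in $D_c$, whose weights are in the ratio $\tau:(1-\tau)$, and one mean in each other interval. The two means in $D_c$ are not ordered.

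**Step 0.** Maximize $l_n$ over the $C$-component model to get $\widehat\eta$.

**Step 1.** Over $\mathcal N(c,\tau)$, maximize
$$l_{pen}(\theta)=l_n(\theta)-a_n\sum_{k=1}^{C+1}\{\widehat v_k/v_k+\log(v_k/\widehat v_k)-1\},$$
where $\widehat v_k$ is the variance estimated in Step 0 for the parent of component $k$.

**Step 2.** Run a fixed number of EM iterations for $l_{pen}$, possibly none, with the weights free and the means kept in their intervals. Call the result $\widehat\theta(c,\tau)$.

**Step 3.** Put $T(c,\tau)=2[l_n\{\widehat\theta(c,\tau)\}-l_n(\widehat\eta)]$ and $\widetilde T_C=\max_{c\le C,\,\tau\in\mathcal T}T(c,\tau)$.

The maxima in Steps 0 and 1 need only be attained to within $O(1/n)$. This allows a penalty of weight $1/n$ in Step 0, as in Pan et al. (2017). All integrals are taken to be exact.

**Assumption 3.** The grid $\mathcal T\subset(0,1/2]$ is fixed and finite, with smallest element $\tau_0$. The penalty weight satisfies $0\le a_n\le\bar a_n$ for a deterministic sequence $1\le\bar a_n=O(n^{1/4})$.

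### 2.3 Information constants

Let $\mathbb H$ be the space of vectors whose entries sum to zero, with inner product $\langle h,h'\rangle=\sum hh'/p_0$. Let $\mathbb L_0\subset\mathbb H$ be the span of the derivatives of $p_\eta$ at $\eta_0$. Define
$$m_{c,k}=\frac{\pi_c}{k!}\,\partial_\mu^k m(\beta,\mu_c,v_c)\quad\text{at }\eta_0,\qquad \mathbb L_c=\mathbb L_0+{\rm span}(m_{c,3},m_{c,4}).$$
Orthogonalize $m_{c,3},m_{c,4},m_{c,5}$, in this order, against $\mathbb L_0$ and each other. Write the residuals as $I_{c,k}^{1/2}e_{c,k}$ with $\|e_{c,k}\|=1$. By Lemma S1, each $I_{c,k}$ is positive. Put
$$A_c=I_{c,5}^{1/2}\big/I_{c,4}^{5/8}.$$
With $\omega=\tau(1-\tau)$, define
$$b_-(\tau)=\frac{(1-2\tau)(1-2\omega)}{(2\omega/3)^{1/4}(1-\omega)^{5/4}},\qquad b_+(\tau)=\frac{5(1-2\tau)}{(3\omega)^{1/2}}.$$
Both functions decrease strictly on $(0,1/2]$ and vanish at $1/2$.

Finally, let $G$ be a standard Gaussian vector in $\mathbb H$. Put $G_{c,k}=\langle G,e_{c,k}\rangle$ and $Q_c=G_{c,3}^2+G_{c,4}^2$. The limit law of Pan et al. (2017) has tail $\bar F_C(x)=\Pr(\max_cQ_c>x)$, and $\bar F_1(x)=e^{-x/2}$. We write $z^-=\max(-z,0)$.

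## 3. Accuracy of the Asymptotic Null Distribution

### 3.1 Homogeneity test

**Proposition 1.** *Let $C=1$. Under Assumptions 1–3, uniformly for $x$ in compact subsets of $(0,\infty)$,*
$$\Pr(\widetilde T_1>x)=e^{-x/2}\{1+K_0\,b_-(\tau_0)A_1\,x^{5/8}n^{-1/8}\}+O(n^{-1/4}\log^{5/4}n),$$
*where $K_0=2^{-1/2}\pi^{-3/2}\int_0^\pi\sin^{5/4}\vartheta\,{\rm d}\vartheta\approx0.2364$.*

**Remark:** The leading error depends on neither the penalty weight nor the number of EM iterations. For the usual grid, $b_-(0.1)\approx1.491$. With 50 patients per center, rare outcomes and a small variance, Proposition 2(b) gives $A_1\approx0.65$. The two-term approximation to the size of a 5% test is then 6.7% at $n=300$ and 5.6% at $n=10^6$.

**Remark:** Pan et al. (2017, Propositions 2 and 4) state the rate $n^{-1/4}$ for the split means. Equation (S9) below shows that their difference has exact order $n^{-1/8}$ on an event of limiting probability $1/2$. This agrees with the known rate for directly observed mixtures (Chen and Chen, 2003; Ho and Nguyen, 2016). The limit law of the statistic is unaffected.

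We next ask whether recalibration can remove the error. Let $0<\alpha<1$ and $x_\alpha=-2\log\alpha$.

**Proposition 2.** *Let $C=1$ and $\tau_0<1/2$, and let Assumptions 1–3 hold.*

*(a) For all constants $c_n>0$ and $c_n'$, even ones that depend on the true parameter,*
$$\liminf_{n\to\infty}\,n^{1/8}\sup_{x>0}|\Pr(c_n\widetilde T_1+c_n'>x)-e^{-x/2}|>0.$$

*(b) Suppose there are no covariates and every center has $N\ge5$ patients. For each variance $v>0$,*
$$\lim_{\mu\to-\infty}A_1=\binom N5^{1/2}\binom N4^{-5/8}e^{5v/4}.$$
*Consequently, for every deterministic sequence of critical values $x_n$,*
$$\sup_{\mu,v}\ \limsup_{n\to\infty}\,n^{1/8}|{\Pr}_{\mu,v}(\widetilde T_1>x_n)-\alpha|=\infty.$$

*(c) Let $\widehat A_1$ be $A_1$ evaluated at $\widehat\eta$ and the empirical design law. The critical value*
$$x_\alpha+2K_0\,b_-(\tau_0)\widehat A_1\,x_\alpha^{5/8}n^{-1/8}$$
*gives rejection probability $\alpha+O(n^{-1/4}\log^{5/4}n)$.*

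**Remark:** Part (b) has no counterpart for directly observed effects. There the homogeneity statistic is invariant under changes of location and scale, so one table of critical values is exact at every null parameter.

### 3.2 Testing two or more components

Put $V_c=2b_-(\tau_0)A_c\,|G_{c,5}|\,(G_{c,4}^-)^{5/4}$.

**Proposition 3.** *Let $C\ge2$. Under Assumptions 1–3, for each $x>0$,*
$$\Pr(\widetilde T_C>x)=\bar F_C(x)+n^{-1/8}\Psi_C(x)+o(n^{-1/8}),$$
*where*
$$\Psi_C(x)=\tfrac12e^{-x/2}\sum_{c=1}^C{\rm E}\big[V_c\,1\{Q_{c'}<x\text{ for all }c'\ne c\}\ \big|\ Q_c=x\big].$$
*If $\tau_0<1/2$, then $\Psi_C(x)>0$.*

## 4. Small $p$-Values

For a set $S=\{b_1<\dots<b_J\}$ and $\ell\ge0$, let
$$\Theta_S(\ell)=1+\sum_{j=1}^{J-1}\big[2\Phi\{\ell(b_{j+1}-b_j)/2\}-1\big],$$
where $\Phi$ is the standard normal distribution function. This is an extremal coefficient of the Hüsler and Reiss (1989) type. It increases from $1$ to $J$ as $\ell$ grows. We use it with $S_-=\{\pm b_-(\tau):\tau\in\mathcal T\}$ and $S_+=\{\pm b_+(\tau):\tau\in\mathcal T\}$. Both sets have
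$$J=|\mathcal T\cup(1-\mathcal T)|$$
elements.

For $0<\vartheta<\pi$, write $e_{c,3}\cos\vartheta+e_{c,4}\sin\vartheta=\kappa_3m_{c,3}+\kappa_4m_{c,4}$ modulo $\mathbb L_0$, and put
$$B_c(\vartheta)=\kappa_4^{1/2}\,{\rm dist}(\kappa_3m_{c,5}+\kappa_4m_{c,6},\ \mathbb L_c).$$
Here $\kappa_4>0$. Since $m_{c,5}\notin\mathbb L_c$, the function $B_c$ has at most one zero.

**Proposition 4.** *Let $C\ge1$ and let Assumptions 1–3 hold. If $x=x_n\to\infty$ and $\bar a_n^2x=o(n)$, then*
$$\frac{\Pr(\widetilde T_C>x)}{\bar F_C(x)}=\frac1{2\pi C}\sum_{c=1}^C\int_0^\pi\Big[\Theta_{S_-}\Big(\frac{x^{5/8}}{n^{1/8}}A_c\sin^{5/4}\vartheta\Big)+\Theta_{S_+}\Big(\frac{x^{3/4}}{n^{1/4}}B_c(\vartheta)\Big)\Big]{\rm d}\vartheta+o(1).$$
*In particular, for such $x$,*
$$\frac{\Pr(\widetilde T_C>x)}{\bar F_C(x)}\longrightarrow\begin{cases}1,&x\ll n^{1/5},\\ (J+1)/2,&n^{1/5}\ll x\ll n^{1/3},\\ J,&n^{1/3}\ll x.\end{cases}$$
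*When $\tau_0<1/2$, the ratio tends to one if and only if $x=o(n^{1/5})$.*

**Remark:** The condition on $x$ always admits $x=o(n^{1/2})$, and it admits every $x=o(n)$ when the penalty weight is bounded. The usual grid has $J=5$. For $\mathcal T=\{1/2\}$ we have $J=1$, so the nominal tail is asymptotically correct throughout. If $\tau$ ranges over a whole interval, the statistic dominates that of every finite subgrid, and the ratio diverges once $x\gg n^{1/5}$.

## 5. Summary

Under our assumptions, an unequal split makes the order test anticonservative by an amount of exact order $n^{-1/8}$. It also confines the validity of the nominal tail to thresholds $o(n^{1/5})$. Two remedies follow for the homogeneity test: use the balanced split alone, or use the estimated critical value in Proposition 2(c). Each has size error $O(n^{-1/4}\log^{5/4}n)$, a bound we do not claim to be sharp. All results are for a fixed null parameter and a fixed finite design. Continuous covariates and growing center sizes are not covered.

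## References

Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Ann. Statist.* **18**, 1070–1090.

Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statist. Sinica* **13**, 351–365.

Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: the EM approach. *Ann. Statist.* **37**, 2523–2542.

Chen, J., Li, P. and Fu, Y. (2012). Inference on the order of a normal mixture. *J. Amer. Statist. Assoc.* **107**, 1096–1105.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979–1012.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* **48**, 3513–3544.

Hao, Y. and Kasahara, H. (2026). Estimating the number of components in panel data finite mixture regression models with an application to production function heterogeneity. arXiv:2210.02824, December 2026 version.

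Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44**, 2726–2755.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* **7**, 283–286.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symposium on Theory of Computing*, 553–562.

Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. *J. Amer. Statist. Assoc.* **110**, 1632–1645.

Kasahara, H. and Shimotsu, K. (2019). Testing the order of multivariate normal mixture models. arXiv:1902.02920.

Manole, T. and Ho, N. (2020). Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.

Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2019). Hypothesis testing near singularities and boundaries. *Electron. J. Stat.* **13**, 2150–2193.

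Pan, L., Li, Y., He, K., Li, Y. and Li, Y. (2017). Latent Gaussian mixture models for nationwide kidney transplant center evaluation. arXiv:1703.03753.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34**, 1265–1269.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. *Ann. Statist.* **6**, 72–84.

# Supplementary Material

Assumptions 1–3 are in force throughout. The letter $K$ denotes constants that depend on neither $n$ nor the data.

## S.1 Identifiability

**Lemma S1.** *(a) The derivatives of $p_\eta$ at $\eta_0$ and the vectors $m_{c,k}$, for $c\le C$ and $k=3,4,5$, are linearly independent.*

*(b) If $p_{\eta_j}\to p_0$, then $\eta_j\to\eta_0$ after ordering the means. Suppose $\theta_j\in\mathcal N(c,\tau_j)$, $\tau_j\to\tau\in(0,1)$ and $p_{\theta_j}\to p_0$. Then $\beta_j\to\beta_0$, and for each $c'$ the components assigned to $D_{c'}$ converge to true component $c'$, with total weight converging to its weight.*

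*Proof.* A nonzero linear combination of $s$ Gaussian densities with distinct variances has at most $2s-2$ zeros (Kalai, Moitra and Valiant, 2010). Hence any pointwise limit of linear combinations of $s$ Gaussian densities has at most $2s-2$ sign changes.

Fix a design with $N\ge N^*$. The functions $\gamma\mapsto f(\boldsymbol y\mid\boldsymbol x,\gamma;\beta_0)$ span the bounded functions
$$k_P(\gamma)=P(e^\gamma)\Big/\prod_k(1+e^{\boldsymbol x_k^{\rm T}\beta_0+\gamma}),\qquad \deg P\le N.$$
If a continuous function $\varphi$ has at most $N$ sign changes, then $k_P\varphi\ge0$ for some polynomial $P\ne0$.

Let $1_k$ be the outcome in which patient $k$ alone has $y=1$. For every design, every $\beta$ and every signed mixing measure,
$$p(\boldsymbol x,1_k)=\exp\{(\boldsymbol x_k-\boldsymbol x_l)^{\rm T}\beta\}\,p(\boldsymbol x,1_l).\tag{S1}$$

(a) A linear combination of the listed vectors is the derivative of $p$ when $\beta$ moves in some direction $\dot\beta$ and the latent density moves in a direction $\varphi=\sum_cP_c\phi_c$. Here $\phi_c$ is the $c$th true component density and $\deg P_c\le5$. Suppose this derivative vanishes. Differentiating (S1) gives $(\boldsymbol x_k-\boldsymbol x_l)^{\rm T}\dot\beta=0$ for all designs, so $\dot\beta=0$.

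If $C=1$, then $\varphi$ has at most five sign changes. In general it is a limit of finite differences involving $6C$ Gaussian densities, so it has at most $12C-2$. Thus $\int|k_P\varphi|=\int k_P\varphi=0$ for some $P\neq0$, and $\varphi=0$. Polynomial multiples of distinct Gaussian densities are linearly independent, so all coefficients vanish.

(b) In both cases (S1) gives $\beta_j\to\beta_0$. Let $g_j$ and $g_0$ be the latent densities. Their difference has at most $4C\le N^*$ sign changes. Choose $P_j$ with a unit coefficient vector and $k_{P_j}(g_j-g_0)\ge0$. Since $f$ is Lipschitz in $\beta$ uniformly in $\gamma$, we get $\int|k_{P_j}||g_j-g_0|\to0$.

Along a subsequence, $k_{P_j}\to k_P$ uniformly, with $P\ne0$. Along a further subsequence $g_j\to g_0$ almost everywhere, and hence in $L^1$ by Scheffé's lemma. We may assume that the weights converge. Components with positive limiting weight are tight, so we may assume that they converge too. By identifiability of finite Gaussian mixtures (Teicher, 1963), their limits are the true components, with the true total weights. The intervals determine which component has which limit. Every subsequence has a further subsequence of this kind, which proves (b). ∎

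## S.2 The Two Sheets of the Full Model

Fix $c$ and drop it from $m_{c,k}$, $e_{c,k}$, $I_{c,k}$, $A_c$ and $\mathbb L_c$. Put $d=1-2\tau$. Following Kasahara and Shimotsu (2015), write the means and variances of the two daughter components as
$$\mu+(1-\tau)\lambda,\quad \mu-\tau\lambda;\qquad v-\omega\lambda^2+(1-\tau)\delta,\quad v-\omega\lambda^2-\tau\delta,$$
where $\delta=\zeta-d\lambda^2/3$. The pair has overall mean $\mu$ and variance $v$. These two quantities, the weight of the pair and the remaining parameters make up $\eta$.

Apart from a quadratic polynomial, the cumulant generating function of the pair at $s$ is that of a centered Bernoulli($\tau$) variable at $\lambda s+\delta s^2/2$. The Bernoulli cumulants of orders two to five are $\omega$, $\omega d$, $\omega(1-6\omega)$ and $\omega d(1-12\omega)$. Expanding, and using $d^2=1-4\omega$, gives the cumulants of the pair:
$$\begin{aligned}
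\kappa_3&=3\omega\lambda\zeta,\\
\kappa_4&=3\omega\zeta^2-\tfrac23\omega(1-\omega)\lambda^4+\tfrac43d\lambda\kappa_3,\\
\kappa_5&=-\tfrac23\omega d(1-2\omega)\lambda^5+\kappa_3(5d\zeta-\tfrac{20}3\omega\lambda^2),\\
\kappa_6&=15\omega d\zeta^3+O(\lambda^2r^4),
\end{aligned}\tag{S2}$$
where $r=(\lambda^4+\zeta^2)^{1/4}$. Give $\lambda$ weight one and $\zeta$ weight two. Then $\kappa_k$ is homogeneous of weight $k$. Write $\kappa=(\kappa_3,\kappa_4)$.

**Lemma S2.** *Each $\kappa\ne0$ has exactly two preimages $(\lambda,\zeta)$. They have opposite signs of $\lambda$ if $\kappa_4<0$, and opposite signs of $\zeta$ if $\kappa_4>0$. The Jacobian is positive for $r>0$. For $|\kappa|\le1$ we have $r^4\le K|\kappa|$ and*
$$\tfrac23\omega(1-\omega)\lambda^4=\kappa_4^-+O(|\kappa|^{5/4}),\qquad \kappa_5=-{\rm sgn}(\lambda)\,b_-(\tau)(\kappa_4^-)^{5/4}+O(|\kappa|^{3/2}).\tag{S3}$$

*Proof.* The Jacobian equals $2\omega^2\{(3\zeta-d\lambda^2)^2+3\lambda^4\}$. Fix $\kappa_3\neq0$. On each branch of the hyperbola $3\omega\lambda\zeta=\kappa_3$, the function $\kappa_4$ is therefore strictly monotone, and it runs from $+\infty$ to $-\infty$ as $|\lambda|$ increases. If $\kappa_3=0$, the preimages are $(\pm\lambda,0)$ or $(0,\pm\zeta)$. This proves the first claims. Homogeneity gives $r^4\le K(|\kappa_3|^{4/3}+|\kappa_4|)$.

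Put $P=\frac23\omega(1-\omega)\lambda^4$ and $P'=3\omega\zeta^2$. Then $\kappa_4=P'-P+O(|\kappa|^{5/4})$, and
$$0\le P-(P'-P)^-=\min(P,P')\le P^{1/3}P'^{2/3}\le K|\kappa_3|^{4/3}.$$
This gives the first part of (S3). Substituting it into (S2) gives the second. ∎

Let $M(\eta,\lambda,\zeta)=p_\theta-p_0$ and $\xi=(\eta-\eta_0,\kappa_3,\kappa_4)$. Define the linear map
$$\dot M\xi=\partial_\eta p_{\eta_0}(\eta-\eta_0)+\kappa_3m_3+\kappa_4m_4.$$
By Lemma S1(a), it is an isomorphism onto $\mathbb L$.

The vector $m$ satisfies $\partial_vm=\frac12\partial_\mu^2m$. Hence the Taylor series of the pair in $(\lambda,\zeta)$ is obtained by applying $\exp(\sum_{k\ge3}\kappa_k\partial_\mu^k/k!)$ to $m$. With $m_k(\eta)$ denoting $m_k$ evaluated at $\eta$, this gives
$$p_\theta=p_\eta+\kappa_3m_3(\eta)+\kappa_4m_4(\eta)+S,\qquad S=\kappa_5m_5(\eta)+(\kappa_6+10\kappa_3^2)m_6(\eta)+O(r^7).$$
The function $S$ is smooth, and its Taylor series has only terms of weight at least five. So $\|{\rm d}S\|\le Kr^5(|{\rm d}\eta|+|{\rm d}\lambda|/r+|{\rm d}\zeta|/r^2)$. Homogeneity and the positive Jacobian give
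$$|{\rm d}\lambda|/r+|{\rm d}\zeta|/r^2\le K(|{\rm d}\kappa_3|/r^3+|{\rm d}\kappa_4|/r^4).$$
Therefore $R=M-\dot M\xi$ satisfies
$$R=\kappa_5m_5+\kappa_6m_6+O(|\xi|^{7/4}),\qquad\|R\|\le K|\xi|^{5/4},\qquad\|{\rm d}R\|\le K|\xi|^{1/4}|{\rm d}\xi|.\tag{S4}$$
The same series shows that, with $(\eta,\lambda,\zeta)$ held fixed,
$$\|\partial_\tau M\|\le Kr^3.\tag{S5}$$
The bounds (S4) and (S5) are locally uniform in $\tau\in(0,1)$.

Let $\Omega=\{(\eta,\lambda,\zeta):|\xi|\le\delta_0\}$ for a small $\delta_0>0$. This is a compact neighborhood of $(\eta_0,0,0)$ inside $\mathcal N(c,\tau)$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $\mathbb L$ and $\mathbb L^\perp$. By (S4), $\|M\|\asymp\|\Pi M\|\asymp|\xi|$ on $\Omega$. For small $t\in\mathbb L$, put $t_k=\langle t,e_k\rangle$ and
$$\mathcal F_\tau(t)=\{h\in\mathbb L^\perp:t+h\in M(\Omega)\}.$$
We write ${\rm d}_H$ for the Hausdorff distance.

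**Lemma S3.** *The following hold for small $t,t'\in\mathbb L$.*

*(a) The set $\mathcal F_\tau(t)$ is nonempty, its elements are $O(\|t\|^{5/4})$, and*
$${\rm d}_H\{\mathcal F_\tau(t),\mathcal F_\tau(t')\}\le K\max(\|t\|,\|t'\|)^{1/4}\|t-t'\|.$$
*There is a manifold $\Sigma$ of codimension two on which $|t_3|+|t_4|\le K\|t\|^2$. Off $\Sigma$, the set $\mathcal F_\tau$ consists locally of two smooth branches with derivatives $O(\|t\|^{1/4})$. The branches coincide if $\tau=1/2$.*

*(b) ${\rm d}_H[\mathcal F_\tau(t),\{\pm b_-(\tau)A(t_4^-)^{5/4}e_5\}]=O(\|t\|^{3/2})$.*

*(c) If $t_4/\|t\|$ is bounded below by a positive constant, then*
$${\rm d}_H[\mathcal F_\tau(t),\{\pm b_+(\tau)\Upsilon(t)\}]=O(\|t\|^{7/4}),$$
*where $\Upsilon(\dot M\xi)=\kappa_4^{1/2}\,\Pi^\perp(\kappa_3m_5+\kappa_4m_6)$.*

*Proof.* (a) By Lemma S2, the map $(\eta,\lambda,\zeta)\mapsto\dot M\xi$ has Brouwer degree $\pm2$ on $\Omega$ at all small targets. On the boundary of $\Omega$ we have $\|\Pi R\|\le\frac12\|\dot M\xi\|$, so $\Pi M$ has the same degree. Thus $\mathcal F_\tau(t)$ is nonempty, and (S4) bounds its elements.

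Let $\Sigma$ be the image of $\{r=0\}$ under $\Pi M$, that is, the set of points $\Pi(p_\eta-p_0)$. It has the stated form by Lemma S1(a). By (S4), the Jacobian of $\Pi M$ is nonzero with constant sign on $\{r>0\}$. Every small $t\notin\Sigma$ therefore has exactly two preimages, and $\Pi M$ is a two-sheeted covering over these points. The derivative bound follows from (S4). If $\tau=1/2$, the label switch $(\lambda,\zeta)\mapsto(-\lambda,-\zeta)$ preserves $M$ and exchanges the two preimages.

For the Lipschitz bound, take a point of $M(\Omega)$ above $t$. If the segment from $t$ to $t'$ avoids $\Sigma$, lift it from that point and integrate the derivative bound. Otherwise, perturb the point within $M(\Omega)$, and perturb $t'$, so that the segment avoids $\Sigma$. This is possible because $\Sigma$ has codimension two and its preimage is nowhere dense. Then pass to the limit, using compactness of $\Omega$.

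(b) We have $\Pi^\perp m_5=I_5^{1/2}e_5$ and $(\dot M\xi)_4=I_4^{1/2}\kappa_4$. By (S3) and (S4),
$$\Pi^\perp M=-{\rm sgn}(\lambda)\,b_-(\tau)A\{(\dot M\xi)_4^-\}^{5/4}e_5+O(|\xi|^{3/2}).$$
If $\Pi M=t$, then $\dot M\xi=t+O(\|t\|^{5/4})$. So every element of $\mathcal F_\tau(t)$ is within $O(\|t\|^{3/2})$ of one of the stated points. This settles the case $t_4\ge0$.

If $t_4<0$, take the two solutions of $\dot M\xi=t$. They have opposite signs of $\lambda$ and satisfy $\Pi M=t+O(\|t\|^{5/4})$. By (a), the set $\mathcal F_\tau(t)$ has an element within $O(\|t\|^{3/2})$ of each stated point.

(c) Suppose $\kappa_4\asymp|\xi|$ is positive. Then (S2) gives $|\zeta|\asymp|\xi|^{1/2}$, and so $\lambda=\kappa_3/(3\omega\zeta)=O(|\xi|^{1/2})$. It follows that
$$|\zeta|=\{\kappa_4/(3\omega)\}^{1/2}+O(|\xi|),\qquad(\kappa_5,\kappa_6)=5d\zeta\,(\kappa_3,\kappa_4)+O(|\xi|^2).$$
Hence $\Pi^\perp M={\rm sgn}(\zeta)\,b_+(\tau)\Upsilon(\dot M\xi)+O(|\xi|^{7/4})$ and $\Pi M=\dot M\xi+O(|\xi|^{3/2})$. Now argue as in (b), using the two signs of $\zeta$. ∎

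## S.3 Expansion of the Test Statistic

Let $Z=\sqrt n(\widehat p-p_0)$ and ${\rm Dev}(p)=2n\sum\widehat p\log(\widehat p/p)$. Regard $\Lambda(Z)={\rm Dev}(p_0)$ as a smooth function of $Z$. Decompose $Z=u+y+h$, with $u\in\mathbb L_0$, $y\in{\rm span}(e_3,e_4)$ and $h\in\mathbb L^\perp$. Define
$$U_\tau(Z)=\|u\|^2+{\rm dist}^2\big[h,\ \sqrt n\,\mathcal F_\tau\{(u+y)/\sqrt n\}\big].$$

**Lemma S4.** *Let $L=L_n\ge1$ and $\epsilon=(L/\sqrt n)^{1/4}$, and suppose $\bar a_n\epsilon^4\to0$. Uniformly over all samples with $\|Z\|\le L$,*
$$T(c,\tau)=\Lambda(Z)-\{1+O(\epsilon^2)\}U_\tau(Z)+O(\bar a_n\epsilon^4).$$

*Proof.* By Pinsker's inequality, ${\rm Dev}(p)=O(L^2)$ implies $\|p-p_0\|=O(\epsilon^4)$. Whenever $\|p-p_0\|=O(\epsilon^4)$, Taylor's formula gives
$${\rm Dev}(p)=\{1+O(\epsilon^4)\}\,n\|\widehat p-p\|^2.\tag{S6}$$

*Reduced model.* We have ${\rm Dev}(p_{\widehat\eta})\le\Lambda+O(1/n)=O(L^2)$. By Lemma S1, $\widehat\eta-\eta_0=O(\epsilon^4)$. In a neighborhood of that size, the Hessian of $-l_n/n$ is within $O(\epsilon^4)$ of the Fisher information. So, with $t=\sqrt n\,\partial_\eta p_{\eta_0}(\eta-\eta_0)$,
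$$2\{l_n(\eta)-l_n(\eta_0)\}=2\langle u,t\rangle-\{1+O(\epsilon^4)\}\|t\|^2.$$
Maximizing gives
$${\rm Dev}(p_{\widehat\eta})=\Lambda-\{1+O(\epsilon^4)\}\|u\|^2+O(1/n).\tag{S7}$$

*Full model, upper bound.* Let $\Delta={\rm dist}\{Z,\sqrt nM(\Omega)\}\le L$. A nearest point has $|\xi|=O(\epsilon^4)$ and $r=O(\epsilon)$. Its variances are within $O(\epsilon^2)$ of the $\widehat v_k$, so its penalty is $O(\bar a_n\epsilon^4)$. The penalty is nonnegative, and EM iterations do not decrease $l_{pen}$. Hence the estimate from Step 1 and every later iterate have deviance at most
$$\bar D=(1+K\epsilon^4)\Delta^2+K\bar a_n\epsilon^4.$$

*Full model, lower bound.* An EM iteration multiplies the weight of a component with probability vector $p^{(k)}$ by $\sum p^{(k)}\widehat p/p_\theta$. By (S6), this factor is $1+O\{(\bar D/n)^{1/2}\}$. The final split proportion is therefore $\tau'=\tau+O\{(\bar D/n)^{1/2}\}$. By Lemma S1(b), the final iterate is near $(\eta_0,0,0)$, and (S4) at $\tau'$ then gives $r=O(\epsilon)$. By (S5), resetting $\tau'$ to $\tau$ moves $\sqrt n\,p_\theta$ by $O(\epsilon^3\bar D^{1/2})$. Thus the final iterate satisfies $\sqrt n\|\widehat p-p_\theta\|\ge\Delta-K\epsilon^3\bar D^{1/2}$. Together with (S6) and the upper bound, this gives
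$${\rm Dev}(p_{\widehat\theta(c,\tau)})=\{1+O(\epsilon^3)\}\Delta^2+O(\bar a_n\epsilon^4).\tag{S8}$$

*Comparison of distances.* Let $\Delta'$ be the distance in the definition of $U_\tau$. Clearly $\Delta\le\Delta'$. If $t'+h'$ is a nearest point to $Z$ in $\sqrt nM(\Omega)$, Lemma S3(a) gives
$$\Delta'\le\|h-h'\|+K\epsilon\|u+y-t'\|\le(1+K^2\epsilon^2)^{1/2}\Delta.$$
Subtracting (S8) from (S7) completes the proof. ∎

Write $Z_k=\langle Z,e_k\rangle$. By (S6) and (S8), the fitted point $\sqrt n(p_{\widehat\theta}-p_0)$ is at squared distance $\|h\|^2+o_p(1)$ from $Z$. Its component in $\mathbb L^\perp$ is $o_p(1)$, so its component in $\mathbb L$ is $u+y+o_p(1)$. Then (S3) gives
$$\sqrt n\,\widehat\lambda^4=\frac{3Z_4^-}{2\omega(1-\omega)I_4^{1/2}}+o_p(1).\tag{S9}$$

We also need the distribution of $Z$. Let $q=\dim\mathbb H$. The vector $Z$ lies on a shifted lattice whose cells have diameter $O(n^{-1/2})$ and volume $w_n=n^{-q/2}\prod p_0^{-1/2}$. For $\|z\|\le L$ with $1\le L=o(\sqrt n)$, Stirling's formula at lattice points and Taylor's formula give
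$$\Pr(Z=z)=\{1+O(L/\sqrt n)\}\,w_n(2\pi)^{-q/2}e^{-\Lambda(z)/2},\tag{S10}$$
$$\Lambda(z)=\|z\|^2+O(L^3/\sqrt n),\qquad\nabla\Lambda(z)=2z+O(L^2/\sqrt n).\tag{S11}$$

## S.4 Proof of Proposition 1

We first allow any $C$. Take $L=K(\log n)^{1/2}$ with $K$ large, so that $\|Z\|$ and $\|G\|$ exceed $L-1$ with probability $O(1/n)$. On $\{\|Z\|\le L\}$, Lemma S4, Lemma S3(b) and (S11) give
$$T(c,\tau)=Z_3^2+Z_4^2+2n^{-1/8}b_-(\tau)A_c\,|Z_5|\,(Z_4^-)^{5/4}+O(n^{-1/4}L^{5/2}).\tag{S12}$$
The absolute value arises from choosing the nearer of the two sheets. The explicit part is largest at $\tau=\tau_0$.

Add to $Z$ an independent vector that is uniform on a lattice cell. This changes the explicit part of (S12) by $O(L/\sqrt n)$. By (S10) and (S11), the new vector is within $O(L^3/\sqrt n)$ of $G$ in total variation. Put $T^*=\max_c(Q_c+n^{-1/8}V_c)$ and $\delta_n=Kn^{-1/4}\log^{5/4}n$. Then
$$\Pr(T^*>x+\delta_n)-\delta_n\le\Pr(\widetilde T_C>x)\le\Pr(T^*>x-\delta_n)+\delta_n.\tag{S13}$$

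Now let $C=1$, and let $\vartheta$ be the polar angle of $(G_{1,3},G_{1,4})$. Then $V_1=Q_1^{5/8}W$, where
$$W=2b_-(\tau_0)A_1|G_{1,5}|\{(\sin\vartheta)^-\}^{5/4}$$
is independent of $Q_1$ and has mean $2K_0b_-(\tau_0)A_1$.

Let $x_W$ be the root of $s+n^{-1/8}Ws^{5/8}=x$. We have $0\le x-x_W\le n^{-1/8}Wx^{5/8}$ and $x^{5/8}-x_W^{5/8}\le x^{-3/8}(x-x_W)$. Hence
$$x-x_W=n^{-1/8}Wx^{5/8}+O(n^{-1/4}W^2).$$
It follows that, locally uniformly in $x$,
$$\Pr(T^*>x)={\rm E}\,e^{-x_W/2}=e^{-x/2}\{1+\tfrac12n^{-1/8}x^{5/8}{\rm E}W\}+O(n^{-1/4}).$$
Substituting into (S13) proves the proposition. ∎

## S.5 Proof of Proposition 2

(a) Suppose the supremum is $o(n^{-1/8})$ along a subsequence. By convergence of types, $c_n\to1$ and $c_n'\to0$. For each $x>0$ we then have $\Pr(\widetilde T_1>x)=e^{-(c_nx+c_n')/2}+o(n^{-1/8})$. Comparison with Proposition 1 gives
$$n^{1/8}\{(1-c_n)x-c_n'\}\to2K_0b_-(\tau_0)A_1x^{5/8}.$$
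A pointwise limit of affine functions is affine, so this is impossible.

(b) By sufficiency we may replace the outcome by its total $s\in\{0,\dots,N\}$. Its probability is
$$p_0(s)=\binom Nse^{s\mu+s^2v/2}\,{\rm E}(1+e^{\mu+sv+\sqrt v\,G_0})^{-N},$$
where $G_0$ is standard normal. As $\mu\to-\infty$, the expectation tends to one and its derivatives in $\mu$ tend to zero. Hence $m_k(s)/p_0(s)\to s^k/k!$.

Let $\mathcal G_k$ be the Gram determinant of $m_0=p_0,m_1,\dots,m_k$. Since $p_0$ is orthogonal to $\mathbb H$ and $\mathbb L_0={\rm span}(m_1,m_2)$, we have $I_k=\mathcal G_k/\mathcal G_{k-1}$. By the Cauchy–Binet formula,
$$\mathcal G_k=\sum_{s_0<\dots<s_k}\ \prod_jp_0(s_j)\ \Big[\det\{m_i(s_j)/p_0(s_j)\}_{0\le i,j\le k}\Big]^2.$$
The term with $s_j=j$ dominates, and its determinant tends to $\det(j^i/i!)=1$. Thus $I_k\sim p_0(k)\sim\binom Nke^{k\mu+k^2v/2}$, which gives the limit of $A_1$. In particular, $A_1$ is unbounded over $(\mu,v)$.

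If the supremum in (b) were finite, then $x_n\to x_\alpha$. Take two parameters with constants $A_1$ and $A_1'$. By Proposition 1, $n^{1/8}$ times the difference of their rejection probabilities tends to $\alpha K_0b_-(\tau_0)x_\alpha^{5/8}(A_1-A_1')$. This is unbounded over pairs of parameters, a contradiction.

(c) The constant $A_1$ is a smooth function of $\eta$ and the design probabilities. So $\widehat A_1=A_1+O(L/\sqrt n)$ on the event $\{\|Z\|\le L\}$ of Section S.4. On this event the critical value lies between two deterministic values. Apply Proposition 1 at each of them; the terms of order $n^{-1/8}$ cancel. ∎

## S.6 Proof of Proposition 3

By Lemma S1(a), the Gaussian vector $(G_{c,k})_{c\le C,\,k=3,4,5}$ is nondegenerate. Let $x_n=x\pm\delta_n$. Since $V_c\ge0$,
$$\Pr(T^*>x_n)-\bar F_C(x_n)=\Pr\Big(\bigcup_cE_c\Big),\qquad E_c=\Big\{\max_{c'}Q_{c'}\le x_n<Q_c+n^{-1/8}V_c\Big\}.$$
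On $E_c$ we have $|Q_c-x_n|\le Kn^{-1/8}|G_{c,5}|$. For $c\ne c'$ the pair $(Q_c,Q_{c'})$ has a bounded density. Hence $\Pr(E_c\cap E_{c'})=O(n^{-1/4}\log n)$.

To evaluate $\Pr(E_c)$, condition on the polar angle of $(G_{c,3},G_{c,4})$ and on the part of $G$ orthogonal to that plane. The variable $Q_c$ keeps its $\chi^2(2)$ density. Substitute $Q_c=x_n-n^{-1/8}s$, and note that $E_c$ forces $0\le s\le K|G_{c,5}|$. Given $Q_c=x$, each other $Q_{c'}$ differs from $x$ almost surely. Dominated convergence therefore shows that $n^{1/8}\Pr(E_c)$ tends to the $c$th term of $\Psi_C(x)$.

The function $\bar F_C$ is Lipschitz, so (S13) gives the expansion. If $\tau_0<1/2$, each term is positive by nondegeneracy. ∎

## S.7 Proof of Proposition 4

**Step 1: reduction to one component.** Apply Bernstein's inequality to $\langle Z,e\rangle$ for $e$ in a fine finite net of unit vectors. Since $x=o(n)$, for each fixed $\delta>0$ we get
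$$\Pr\{\|Z\|^2>(1+\delta)x\}=o(e^{-x/2}).\tag{S14}$$
Take $L=2\sqrt x$. Put $T_c=\max_\tau T(c,\tau)$ and $U=\min_\tau U_\tau$. On $\{\|Z\|\le L\}$, Lemma S4 gives
$$T_c=\Lambda-\{1+o(1)\}U+o(1).\tag{S15}$$
By Lemma S3(a) and (S11), $U=\|u\|^2+\|h\|^2+o(x)$ and $\Lambda=\|Z\|^2+o(x)$. Hence $T_c=\|y\|^2+o(x)$.

For $c\ne c'$, the planes ${\rm span}(e_{c,3},e_{c,4})$ and ${\rm span}(e_{c',3},e_{c',4})$ meet only at zero. So $T_c>x$ and $T_{c'}>x$ together force $\|Z\|^2>(1+\delta)x$ for a fixed $\delta>0$. By (S14),
$$\Pr(\widetilde T_C>x)=\sum_c\Pr(T_c>x,\ \|Z\|\le L)+o(e^{-x/2}).$$
The same argument applied to $G$ gives $\bar F_C(x)\sim Ce^{-x/2}$.

**Step 2: reduction to an integral.** On the ball of radius $L+1$, the functions $\Lambda$ and $U$ are Lipschitz with constant $O(L)$. They therefore vary by $o(1)$ over a lattice cell. By (S10) and (S15), there is a sequence $\delta_n'\to0$ such that $\Pr(T_c>x,\|Z\|\le L)$ lies between $\{1+o(1)\}\mathcal I_-$ and $\{1+o(1)\}\mathcal I_+$, where
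$$\mathcal I_\pm=(2\pi)^{-q/2}\int_{\|z\|\le L\pm1}1\{\Lambda-x>(1\mp\delta_n')U\mp\delta_n'\}\,e^{-\Lambda/2}\,{\rm d}z.$$

**Step 3: coordinates along each sheet.** Write $y=\rho(e_3\cos\vartheta+e_4\sin\vartheta)$. The integrand vanishes unless $\rho^2\ge x-o(x)$. Treat the half circles $\sin\vartheta>0$ and $\sin\vartheta<0$ separately. For either one, the region $\{\|u\|<3\sqrt x,\ \sqrt x/2<\rho<3\sqrt x\}$ is simply connected and avoids $\sqrt n\,\Sigma$. By Lemma S3(a), the sets $\sqrt n\,\mathcal F_\tau\{(u+y)/\sqrt n\}$, for $\tau\in\mathcal T$, are given on this region by $J$ smooth functions $F_1,\dots,F_J$ of $u+y$. These have size $o(\sqrt x)$ and derivatives $o(1)$.

Partition the integral according to which $F_j$ is nearest to $h$, breaking ties by index. On piece $j$, replace $h$ by $\widetilde h=h-F_j$. This change has unit Jacobian, and $U=\|u\|^2+\|\widetilde h\|^2$ on the piece. For fixed $(u,\vartheta,\widetilde h)$ with $\|\widetilde h\|\le3\sqrt x$, equation (S11) gives
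$$\partial_\rho\Lambda=2\rho+o(\sqrt x)=2\rho\{1+o(1)\}$$
uniformly. We may therefore replace $\rho$ by $s=\Lambda-x$, with $\rho\,{\rm d}\rho=\{\frac12+o(1)\}{\rm d}s$. Piece $j$ contributes to $e^{x/2}\mathcal I_\pm$ the amount
$$\frac{1+o(1)}{(2\pi)^{q/2}}\int\chi_j\,1\{s>(1\mp\delta_n')(\|u\|^2+\|\widetilde h\|^2)\mp\delta_n'\}\,\tfrac12e^{-s/2}\,{\rm d}s\,{\rm d}u\,{\rm d}\widetilde h\,{\rm d}\vartheta.\tag{S16}$$
Here $\chi_j$ indicates that the coordinates describe a point of the ball whose nearest sheet is $F_j$. The integrand is dominated by the integrable function $1\{s>(\|u\|^2+\|\widetilde h\|^2)/2-1\}e^{-s/2}$.

**Step 4: the limit.** It suffices to consider subsequences along which $x^{5/8}n^{-1/8}$ and $x^{3/4}n^{-1/4}$ converge in $[0,\infty]$. Fix $(s,u,\widetilde h,\vartheta)$, excluding the possible zero of $B_c$. For large $n$ these coordinates describe a point of the ball, with $\rho=\sqrt x\{1+o(1)\}$. By Lemma S3(b) and (c),
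$$F_k=\ell_n\{b_ke+o(1)\},\qquad k=1,\dots,J,$$
for a unit vector $e$ that depends only on $\vartheta$. The remaining quantities depend on the half circle:

- If $\sin\vartheta<0$, then $b_1<\dots<b_J$ enumerate $S_-$ and $\ell_n=x^{5/8}n^{-1/8}A_c|\sin\vartheta|^{5/4}$.
- If $\sin\vartheta>0$, then they enumerate $S_+$ and $\ell_n=x^{3/4}n^{-1/4}B_c(\vartheta)$.

The approximations of Lemma S3 hold uniformly over the region of Step 3 on compact arcs where the leading term is nonzero. By continuity, the sheets can thus be labeled in this order on each of the at most three open arcs involved.

Sheet $j$ is nearest when $2\langle\widetilde h,F_k-F_j\rangle\le\|F_k-F_j\|^2$ for all $k$. Let $\ell=\lim\ell_n$. For almost every $\widetilde h$, the indicator $\chi_j$ converges to that of
$$-\ell(b_j-b_{j-1})/2<\langle\widetilde h,e\rangle<\ell(b_{j+1}-b_j)/2,$$
where the lower constraint is absent for $j=1$ and the upper one for $j=J$.

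Apply dominated convergence to (S16). Integrating over $s$ gives $\exp\{-(\|u\|^2+\|\widetilde h\|^2)/2\}$. Integrating over $u$ and $\widetilde h$ then leaves $1/(2\pi)$ times the standard normal probability of the displayed interval. These probabilities sum over $j$ to $\Theta_{S_-}(\ell)$ or $\Theta_{S_+}(\ell)$, according to the half circle. Integrating over $\vartheta$ and using Step 1 proves the formula.

The three limits follow from $\Theta_S(0)=1$ and $\Theta_S(\infty)=J$. The last assertion follows because $\Theta_S$ is strictly increasing when $J>1$. ∎
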